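# Polynomial-Time Model Selection and Efficient Estimation for Softmax-Gated Multinomial-Logistic Mixture of Experts Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing sweep-free guarantees for softmax-gated multinomial-logistic mixtures of experts require an upper bound on the number of experts and a global maximizer of a non-convex likelihood. We remove both requirements. First, under an explicit rank condition, we recover the number of experts and all parameters by linear algebra from a constant number of derivative tensors of the class probabilities. Second, we estimate these tensors by one kernel ridge regression. The resulting selector has an exponentially small error probability. For fixed score degree and norm bound, its sample size and running time are polynomial in the dimension, the number of experts, the number of classes and the conditioning of the problem. A short run of minorization-maximization then gives an asymptotically efficient estimator with error of order $N^{-1/2}$, or $N^{-1/2}+\eta$ if an adversary corrupts a small fraction $\eta$ of the data. Without the rank condition, a single ridge fit still selects the number of experts consistently, for almost every parameter and in every dimension.

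## 1 Introduction

### 1.1 Mixture of Experts Models

A mixture of experts (Jacobs et al., 1991) averages several predictors with input-dependent weights. In the softmax-gated multinomial-logistic model (SGMLMoE), both the weights and the experts are softmax functions. At a fixed input the response is a single categorical variable. Hence the experts can be separated only through the way the class probabilities vary with the input. Nguyen et al. (2024) studied convergence rates of the maximum likelihood estimator (MLE) in this model.

### 1.2 Provable Training

Tran et al. (2026) gave a minorization-maximization (MM) algorithm for SGMLMoE and proved that it never decreases the likelihood. Fruytier et al. (2024) proved stationarity and local convergence results for EM. Neither result locates the global MLE. Spectral methods give global guarantees in related models. Sedghi et al. (2016) treat input-independent weights and a known covariate law. Makkuva et al. (2019) treat continuous responses, Gaussian covariates, and gates orthogonal to the experts.

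### 1.3 Model Selection in SGMLMoE Models

Information criteria need one fit for each candidate size. Do et al. (2024) avoid this sweep by merging the atoms of one overfitted mixture along a dendrogram, and Do et al. (2026) extend the method to Gaussian experts. The closest work to ours is Tran et al. (2026, Theorems 3, 5 and 7). For the global MLE with $K\ge K_0$ experts, they state an inverse inequality, rates of order $(\log N/N)^{1/2}$ along the dendrogram, and consistent selection of the true order $K_0$. The dependence on the dimension and on $K_0$ is not quantified. Their inverse inequality also cannot hold for all $K$ (Section 3.1).

### 1.4 Contributions and Paper Organization

We work with the fitted *function* instead of the fitted atoms. Theorem 1 inverts the model from derivatives at one point. Theorem 2 is an inverse inequality whose constants are polynomial and independent of the number of fitted experts. Theorem 3, the main result, is summarized below.

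| | Tran et al. (2026), as stated | Theorem 3 |
|---|---|---|
| Initial fit | global non-convex MLE | one ridge regression |
| Upper bound on $K_0$ | required | not used |
| Selection error | $o(1)$ | $4\exp(-N/\mathrm{poly})$ |
| Parameter error | $(\log N/N)^{1/2}$ | $N^{-1/2}$, efficient |
| Dependence on dimension and $K_0$ | unspecified | polynomial |
| Contamination | left open | extra error $\mathrm{poly}\cdot\eta$ |

Theorem 3 needs a rank condition that Tran et al. do not impose. For linear scores and $M$ classes, it holds for almost every parameter once there are at least $K_0M-1$ covariates. Theorem 4 covers all dimensions, but gives only consistent selection.

**Organization.** Section 2 fixes the setting, Section 3 gives the inversion algorithm, and Section 4 states the statistical results. The proofs are in the appendix.

## 2 Preliminaries

**SGMLMoE Models.** The covariate $X$ lies in the unit ball of $\mathbb R^P$, and $Y\in[M]$ with $M\ge2$. A *score* is a polynomial $c+\sum_{j=1}^D\sum_{p=1}^P b_{jp}x_p^j$. A model with $K$ experts has gate scores $w_1,\dots,w_{K-1}$ and logit scores $u_{km}$, for $k\in[K]$ and $m<M$. With $w_K=u_{kM}=0$, its class probabilities are
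$$
s_{\theta,m}(x)=\sum_{k=1}^K g_k\sigma_{km},\qquad g_k=\frac{e^{w_k(x)}}{\sum_l e^{w_l(x)}},\qquad \sigma_{km}=\frac{e^{u_{km}(x)}}{\sum_l e^{u_{kl}(x)}}.
$$
Thus $s_\theta=\Phi\circ\psi$, where $\psi=(w,u_1,\dots,u_K)$ collects the $r=KM-1$ scores and $\Phi$ depends only on $K$ and $M$.

Fix $B\ge1$. Let $\Theta_K(B)$ be the set of coefficient vectors $\theta$ for which every $u_{km}$ and every $w_j-w_k$ has coefficients of Euclidean norm at most $B$. This set is invariant under relabeling the experts and resetting $w_K=0$. Let $d(\theta,\theta')$ be the least Euclidean distance from a relabeling of $\theta$ to $\theta'$.

The data are $N$ independent draws from $s_0=s_{\theta_0}$, with $\theta_0\in\Theta_{K_0}(B)$. We write $\|\cdot\|$ for the $L^2(P_X)$ norm and $|\cdot|$ for Euclidean and Frobenius norms.

**Assumptions.** Let $\lambda,\rho,\gamma\in(0,1]$. For $D=1$, call $\theta$ *$\gamma$-regular at $x$* if the $r\times P$ Jacobian $W=\nabla\psi(x)$ has $r$-th singular value at least $\gamma$. For $D\ge2$, fix a partition of $[P]$ into six nearly equal blocks, and require the same bound for each column block $W_1,\dots,W_6$ of $W$.

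* **(A1)** $P_X\ge\lambda\nu$, where $\nu$ is uniform on a convex body containing a ball of radius $\rho$.
* **(A2)** $\theta_0$ is $\gamma$-regular on a set of $\nu$-measure at least $1/2$.

Condition (A1) holds whenever $X$ has a density bounded below on some ball. Since a nonzero polynomial vanishes only on a null set, (A2) holds with some $\gamma>0$ for almost every $\theta_0$ if $P\ge K_0M-1$ and $D=1$, or if $P\ge6(K_0M-1)$. Put
$$Q=2P/(\gamma\lambda\rho).$$
Under (A2) we have $K_0M\le Q$. Constants $A,C,C_0,C_1$ depend only on $B$ and $D$, and $C$ may change between occurrences.

**Jets and Kernel.** The *jet* of $f$ at $x$ is $j_xf=(\nabla^if(x))_{0\le i\le J}$, where $J=\max(6,D+3)$. Let $\mathcal H$ be the Hilbert space with reproducing kernel $\mathsf k(x,x')=(1-x\cdot x'/4)^{-1}$. If $h=\sum_j\langle T_j,x^{\otimes j}\rangle$ with symmetric $T_j$, then $\|h\|_{\mathcal H}^2=\sum_j4^j|T_j|^2$. In particular, $|j_xh|\le C\|h\|_{\mathcal H}$ on the unit ball.

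**MM Updates.** Let $R_N$ be the average negative log-likelihood, $\phi=(1,(x_p^j)_{p,j})$, and $\Omega_q=\frac34I_q-\frac1{2q}\mathbf 1\mathbf 1^\top$. Let $H_N(\theta)$ be block diagonal, with gate block $\Omega_{K-1}\otimes P_N[\phi\phi^\top]$ and expert blocks $\Omega_{M-1}\otimes P_N[(g_k\sigma_{kY}/s_{\theta,Y})\phi\phi^\top]$. Here $P_N$ is the sample average. Using a bound of the type due to Böhning (1992), Tran et al. (2026, proof of Theorem 1) show that, for any data set,
$$
R_N(\theta+v)\le R_N(\theta)+\nabla R_N(\theta)\cdot v+\tfrac12v^\top H_N(\theta)v .\tag{1}
$$
An MM step minimizes the right side over $v$.

## 3 Spectral Inversion for SGMLMoE Models

### 3.1 Why Not Merge the Fitted Atoms?

Duplicate every true expert, and give the two copies gate scores $w_k$ and $w_k+a\cdot x$, where $a\neq0$. The factor $1+e^{a\cdot x}$ cancels. This model with $2K_0$ experts equals $s_0$ but has positive Voronoi loss, so Theorem 3 of Tran et al. (2026) fails for it.

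With more atoms and a large enough parameter set, the true experts can disappear altogether. Let $\sigma$ be the logistic function, and let $c_1,c_2>0$ satisfy $c_1+c_2=2$. Then
$$
2(1+e^u)\,\sigma(u)=\sum_{j=1,2}(1+c_je^u)\,\sigma(u+\log c_j).
$$
Substitute this identity into a binary model and clear denominators. The result is an exact SGMLMoE representation whose logits are $u_k+\log c_j$. Derivatives of the class probabilities, in contrast, do not depend on the representation.

### 3.2 The Inversion Algorithm

For a linear map $\mathcal L$, let $\ker_\tau\mathcal L$ be the orthogonal projector onto the span of its right singular vectors with singular value below $\tau$. Below, $v\in\mathbb R^P$, the $P\times P$ matrices $S,H$ are symmetric, and $T$ is any $P\times P$ matrix. If a step is undefined, nothing is returned.

**Algorithm 1 (inversion, $D=1$).** The input is a threshold $\tau$ and an approximate jet at $x$, with Taylor polynomial $f=(f_1,\dots,f_M)$.

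1. *Order.* Compute $\Pi_0=\ker_\tau[v\mapsto(\nabla^i\partial_vf_1(x))_{i\le3}]$. Set $K=(P-\operatorname{rank}\Pi_0+1)/M$.
2. *Directions that fix the gate.* Compute
$$\Pi_{\mathcal N}=\ker_\tau\big[S\mapsto\big(\Pi_0S,\ (\nabla^i\langle S,\nabla^2f_1\rangle(x))_{i\le4}\big)\big].$$
If $K=1$, set $\Pi_U=I-\Pi_0$. Otherwise set $\Pi_U=I-\ker_\tau[v\mapsto(S\mapsto(\Pi_{\mathcal N}S)v)]$.
3. *Separating the experts.* Write $\bar H=\Pi_UH\Pi_U-\Pi_{\mathcal N}H$ and compute
$$\Pi_{\mathcal A}=\ker_\tau\big[T\mapsto\big(T-\Pi_UT\Pi_U,\ (H\mapsto\bar HT-T^\top\bar H)\big)\big].$$
Draw a standard Gaussian matrix $G$. Cluster the eigenvalues of $\Pi_{\mathcal A}G$ of modulus at least $\tau$, linking those within distance $\tau$. Let $V_k$ be an orthonormal basis of the invariant subspace of cluster $k$.
4. *Gates and experts.* For each $k$, form the following functions near $x$:
$$
F=\nabla(f_1,\dots,f_{M-1})V_k,\qquad \ell=\log|\det F|,
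$$
$$
Z=-M^{-1}F^{-\top}V_k^\top(\nabla^2\ell) V_k,\qquad q=Z^{-\top}V_k^\top\nabla\ell .
$$
Let $y$ be the positive root of $(M-1)y^2+q_1y=(FZ^{-1})_{11}$. Set $g_k=q_1+My$, $\sigma_{km}=(1-q_m/g_k)/M$ for $m<M$, and $\sigma_{kM}=1-\sum_{m<M}\sigma_{km}$.
5. Return the affine scores that have the same values and gradients at $x$ as $\log(g_k/g_K)$ and $\log(\sigma_{km}/\sigma_{kM})$.

For $D\ge2$, Algorithm 1 also includes the reduction to linear scores in Step 5 of Appendix A.2.

**Theorem 1 (stable inversion).** Let $\theta\in\Theta_K(2B)$ be $\gamma$-regular at $x$, where $|x|\le1$, and let $Q\ge2P/\gamma$. There is an event for $G$ of probability at least $2/3$ on which the following holds. For every input within $\varepsilon$ of $j_xs_\theta$, and every $\tau$ with
$$Q^{C_0}\varepsilon<\tau\le Q^{-C_0},$$
Algorithm 1 returns $K$ and a parameter $\tilde\theta$ with $d(\tilde\theta,\theta)\le Q^{C_0}\varepsilon$.

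## 4 Sweep-free Model Selection and Efficient Estimation

### 4.1 An Inverse Inequality for Any Number of Fitted Experts

**Theorem 2.** Assume (A1) and (A2). Let $\theta\in\Theta_K(2B)$, with $K\ge1$ arbitrary, and suppose $\|s_\theta-s_0\|\le\varepsilon\le1/3$. Put $\varepsilon'=Q^C\varepsilon\log^C(1/\varepsilon)$.

(a) On a set of $x$ with $P_X$-probability at least $\lambda/4$, the parameter $\theta_0$ is $\gamma$-regular and $|j_xs_\theta-j_xs_0|\le\varepsilon'$.

(b) If $K\le K_0$ and $\varepsilon\le Q^{-C}$, then $K=K_0$ and $d(\theta,\theta_0)\le\varepsilon'$.

By (a) and Theorem 1, the true experts can be extracted from any accurate fit, however over-specified. By (b), $\theta_0$ is, up to relabeling, the unique smallest representation of $s_0$.

### 4.2 Selection and Estimation from One Convex Fit

**Algorithm 2.** The input is the sample, $B$, and $\tau\in(0,1)$.

1. Set $\mu=\tau^{8(A+1)}$, with $A$ from Lemma 2. For each class $m$, let $\hat f_m\in\mathcal H$ minimize $P_N(\mathbf 1\{Y=m\}-f(X))^2+\mu\|f\|_{\mathcal H}^2$.
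2. Run Algorithm 1 on $j_{X_n}\hat f$ for each $n$, with independent Gaussian matrices. Keep the outputs that lie in some $\Theta_\kappa(2B)$.
3. Among these, let $(\hat K,\tilde\theta)$ minimize $P_N|e_Y-s_\theta(X)|^2+\tau\kappa$, where $e_Y$ is the one-hot label.
4. Starting from $\tilde\theta$, take $\lceil\tau^{-1}\log N\rceil$ MM steps. Call the result $\hat\theta$.

We count real arithmetic operations, with the usual cubic cost for spectral decompositions. For $\tau\ge1/N$, the total cost is polynomial in $N$ and $P$.

**Theorem 3 (main result).** Assume (A1) and (A2). Allow an adversary to inspect the sample and replace at most $\eta N$ observations by arbitrary points of the sample space. Let $\xi\ge1$ and suppose
$$
\tau\le Q^{-C_1},\qquad \delta:=\sqrt{\xi/N}+\eta\le\tau^{C_1}.
$$
Then, with probability at least $1-4e^{-\xi}$,
$$
\hat K=K_0\qquad\text{and}\qquad d(\hat\theta,\theta_0)\le Q^C\big(\sqrt{\xi/N}+\eta\big),
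$$
and $\hat\theta$ is within $1/N$ of a global maximizer of the likelihood over $\Theta_{K_0}(2B)$.

Suppose further that the model is fixed, $\eta=0$ and $\tau=N^{-1/(4C_1)}$. Then $\mathbb P(\hat K\ne K_0)\le4e^{-\sqrt N}$ for $N\ge Q^{4C_1^2}$. After relabeling,
$$\sqrt N(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,\mathcal I^{-1}),$$
where $\mathcal I$ is the Fisher information of the $K_0$-expert model.

The last choice of $\tau$ uses no knowledge of $K_0,\gamma,\lambda,\rho$ or $\nu$. If $Q$ is known and $\eta=0$, the choice $\tau=Q^{-C_1}$ gives selection error at most $4\exp(-NQ^{-2C_1^2})$.

### 4.3 Selection in Every Dimension

When $P<K_0M-1$, the rank in Step 1 of Algorithm 1 cannot reach $K_0M-1$. That number is still generically the least order of an algebraic differential equation satisfied by a class probability.

Fix a segment parallel to the first axis in the interior of the body in (A1), and parametrize it by $t=x_1$. Let $\hat y(t)$ be the restriction of the ridge fit $\hat f_1$ with $\mu=N^{-1/16}$. For $L\ge0$, let $n_L$ be the least $n$ such that
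$$\binom{n+L+2}{L+2}>\binom{n(2+LD)+L+1}{L+1}.\tag{2}$$
Let $\hat\Gamma_L$ be the Gram matrix, in $L^2$ of the segment, of the monomials of degree at most $n_L$ in $(t,\hat y,\hat y',\dots,\hat y^{(L)})$. Let $\hat r$ be the first $L\le N$ with $\lambda_{\min}(\hat\Gamma_L)\le1/\log N$, or $N$ if there is none.

**Theorem 4.** Let $P,D,M,K_0$ be arbitrary and assume (A1). Suppose the coefficients of $x_1$ in the $K_0M-1$ true scores are linearly independent over $\mathbb Q$, as they are for almost every $\theta_0$. Then no model with fewer than $K_0$ experts represents $s_0$. Almost surely, $(\hat r+1)/M=K_0$ for all large $N$.

**Conclusion and Perspectives.** Under (A1) and (A2), selecting the order and computing the MLE of an SGMLMoE both take polynomial time. The exponents depend on $B$ and $D$ and are large, and we make no claim about practical performance. Estimation in time polynomial in $K_0$ when $K_0M\gg P$ is not addressed here.

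## Appendix A. Proofs of Main Results

### A.1 Technical Contributions

Several tools come from earlier work. Fornasier et al. (2021) identify shallow networks from spans of derivatives. The algebra in Step 3 of Algorithm 1 is a version of the center of a form (Harrison, 1975), and splitting it by a random element is standard. Shalev-Shwartz et al. (2011) use a kernel of the same form to learn a sigmoid. Refining a consistent estimator to an efficient one is classical. The new ingredients are Lemma 1, which finds all linear relations among the second derivatives of $\Phi_1$, and the inversion built on it.

We use two standard perturbation facts (Stewart and Sun, 1990). In both, the matrix has norm at most $Q^C$, the perturbation has size $e$, and $Q^{C'}e<\tau\le Q^{-C'}$ for a sufficiently large $C'$.

* If the nonzero singular values are at least $Q^{-C}$, thresholding at $\tau$ recovers the rank. It recovers the kernel projector and the pseudoinverse with error at most $Q^{C'}e$.
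* Suppose the matrix has an eigenbasis with condition number at most $Q^C$, and its distinct eigenvalues are $Q^{-C}$-separated. Then its eigenvalues move by less than $\tau/3$, and its spectral projectors move by at most $Q^{C'}e$.

### A.2 Proof of Theorem 1

In this subsection $g=(g_k)_{k<K}$, $\sigma_k=(\sigma_{km})_{m<M}$, and $\Sigma_k=\operatorname{diag}\sigma_k-\sigma_k\sigma_k^\top$. Let $\mathcal N_0$ be the space of symmetric $r\times r$ matrices supported on the blocks $(u_j,u_k)$ with $j\neq k$.

**Lemma 1.** Let $Q\ge KM$, and let $z\in\mathbb R^r$ have coordinates bounded by $C$.

(a) For $v\in\mathbb R^r$, we have $|v|\le Q^C\sum_{i\le3}|\nabla^i\partial_v\Phi_1(z)|$.

(b) For symmetric $S$, let $F_S=\langle S,\nabla^2\Phi_1\rangle$. Then $F_S\equiv0$ if $S\in\mathcal N_0$, and in general $\operatorname{dist}(S,\mathcal N_0)\le Q^C\sum_{i\le4}|\nabla^iF_S(z)|$.

*Proof.* Use the probabilities $p=(g,\sigma_1,\dots,\sigma_K)$ as coordinates. At $z$ all gate and expert probabilities are at least $Q^{-C}$. The inverse coordinate map consists of log-ratios, so its first four derivatives are bounded by $Q^C$.

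The function $\Phi_1=\sum_kg_k\sigma_{k1}$ has degree at most two in $p$, and each $z$-derivative raises the degree by at most one. Thus $\partial_v\Phi_1$ and $F_S$ have degrees at most three and four. By Taylor's formula in $p$, their coefficients are bounded by $Q^C$ times the sums in the statement. It remains to read $v$ and $S$ from these coefficients. With $e_K=0$, we have $\nabla g_k=g_k(e_k-g)$.

For $v=(a,b_1,\dots,b_K)$,
$$\partial_v\Phi_1=\sum_k\sigma_{k1}\{a\cdot\nabla g_k+g_k\,b_k\cdot(e_1-\sigma_k)\}.$$
The part quadratic in $\sigma_k$, evaluated at $g=e_k$, gives $b_k$. After the terms containing the $b_k$ are subtracted, the coefficient of $\sigma_{K1}$ at $g=e_j/2$ is $-a_j/4$.

Let $S$ have blocks $S_0$ at $(w,w)$, $E_k$ at $(w,u_k)$, and $S_k$ at $(u_k,u_k)$. Then
$$
F_S=\sum_k\sigma_{k1}\Big\{\langle S_0,\nabla^2g_k\rangle+2\nabla g_k^\top E_k(e_1-\sigma_k)+g_k\big\langle S_k,(e_1-\sigma_k)(e_1-\sigma_k)^\top-\Sigma_k\big\rangle\Big\}.
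$$
The other blocks do not appear. We recover the listed blocks in turn, subtracting their terms each time.

* The part cubic in $\sigma_k$ is $2g_k\sigma_{k1}\sigma_k^\top S_k\sigma_k$, which gives $S_k$.
* The remaining quadratic part gives $\nabla g_k^\top E_k$. At $g=(e_k+e_j)/2$ this equals $(e_k-e_j)^\top E_k/4$. Varying $j\ne k$ gives $E_k$.
* If $K\ge2$, the remaining coefficient of $\sigma_{11}$ has cubic part $2g_1\,g^\top S_0g$, which gives $S_0$.

Each of these stages loses a factor of at most $Q^C$. ∎

We now run Algorithm 1 on the exact jet and check the gaps needed in Appendix A.1. Steps 1–4 treat $D=1$. The nonzero singular values of $W$ lie in $[\gamma,Q^C]$. Let $U_k$ be the image under the pseudoinverse $W^+$ of the $u_k$-coordinate space, and let $U=\bigoplus_kU_k$. Moving $x$ along $U_k$ changes only $u_k$.

**Step 1: the order.** We have $\partial_vs_{\theta,1}=(\partial_{Wv}\Phi_1)\circ\psi$. By Lemma 1(a), the first map has kernel $\ker W$, and its nonzero singular values are at least $Q^{-C}$. Its rank is $KM-1$.

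**Step 2: the space $U$.** We have $\langle S,\nabla^2s_{\theta,1}\rangle=F_{WSW^\top}\circ\psi$ and $|S-W^+(WSW^\top)W^{+\top}|\le2|\Pi_0S|$. By Lemma 1(b), the second map has gap at least $Q^{-C}$ and kernel
$$\mathcal N=W^+\mathcal N_0W^{+\top}=\operatorname{span}\{ab^\top+ba^\top:a\in U_j,\ b\in U_k,\ j\ne k\}.$$
For $K=1$, $U$ is the row space of $W$. Suppose $K\ge2$. Every element of $\mathcal N$ annihilates $U^\perp$. Given $v\notin U^\perp$, put $v'=W^{+\top}v$ and let $v'_k$ be its largest expert block. Then $|v'_k|\ge Q^{-C}\operatorname{dist}(v,U^\perp)$. Take $b=v'_k/|v'_k|$ and a unit vector $a$ in another expert block. The matrix $S'=ab^\top+ba^\top\in\mathcal N_0$ satisfies $|S'v'|\ge|v'_k|$. Hence the third map has kernel $U^\perp$ and gap at least $Q^{-C}$.

**Step 3: the spaces $U_k$.** The map $H\mapsto\bar H$ is the orthogonal projection onto the symmetric forms on $U$ for which the $U_k$ are mutually orthogonal. Work in the basis $(W^+e_{km})$ of $U$, whose condition number is at most $Q^C$. In this basis those forms are exactly the block-diagonal symmetric matrices.

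For $\bar H=e_ie_i^\top$ and $j\neq i$, the $(i,j)$ entry of $\bar HT-T^\top\bar H$ is $T_{ij}$. For $\bar H=e_ie_j^\top+e_je_i^\top$ with $i,j$ in one block, it is $T_{jj}-T_{ii}$. So the fourth map has gap at least $Q^{-C}$. Its kernel is spanned by the projections $\Pi_k$ onto $U_k$ along $U^\perp\oplus\bigoplus_{j\ne k}U_j$.

It follows that $\Pi_{\mathcal A}G=\sum_kt_k\Pi_k$. Each $t_k$, and each $t_k-t_j$ with $j\neq k$, is a linear functional of $G$ taking the value one at $G=\Pi_k$. Its standard deviation is therefore at least $1/|\Pi_k|\ge Q^{-C}$. By a union bound, with probability at least $2/3$ we have $|G|\le Q^C$ and the numbers $0,t_1,\dots,t_K$ are $Q^{-C}$-separated. This is the event in the theorem. On it, $V_k$ spans $U_k$, up to relabeling.

**Step 4: the parameters.** The square matrix $L=(\nabla u_k)V_k$ has singular values in $[\gamma,Q^C]$, and $F=g_k\Sigma_kL$. Since $\det\Sigma_k=\prod_{m=1}^M\sigma_{km}$ and $g_k$ is constant along $U_k$,
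$$V_k^\top\nabla\ell=L^\top(\mathbf 1-M\sigma_k),\qquad V_k^\top(\nabla^2\ell)V_k=-ML^\top\Sigma_kL.$$
Consequently
$$Z=L/g_k,\qquad q=g_k(\mathbf 1-M\sigma_k),\qquad FZ^{-1}=g_k^2\Sigma_k .$$
The number $y=g_k\sigma_{k1}$ satisfies $(M-1)y^2+q_1y=y(g_k-y)=(FZ^{-1})_{11}>0$, so it is the unique positive root. The formulas therefore return the true gates and experts for any choice of the bases $V_k$. Their values and gradients at $x$ use only four derivatives of $f$.

Derivatives of $\ell$ involve only $F^{-1}$, products and traces. Every inverted matrix has least singular value at least $Q^{-C}$, and the same lower bound holds for the discriminant and the probabilities. The output is thus a $Q^C$-Lipschitz function of the jet and the $V_k$ within distance $Q^{-C}$ of their exact values.

For a perturbed input, Appendix A.1 shows that each of the constantly many preceding stages multiplies the error by at most $Q^C$. Each computed $V_k$ is then within $Q^C\varepsilon$ of some orthonormal basis of $U_k$. This proves the theorem for $D=1$.

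**Step 5: polynomial scores.** Let $z=\psi(x)$, and let $\nabla_a$ denote differentiation in block $a$. Scores are additive across coordinates, so for distinct blocks
$$\nabla_{a_1}\cdots\nabla_{a_i}s_\theta(x)=\nabla^i\Phi(z)[W_{a_1}\cdot,\dots,W_{a_i}\cdot].\tag{3}$$
For a triple $\beta$ of distinct blocks and $a\notin\beta$, define
$$f^\beta=(f_1,\ \nabla_{\beta_1}f_1,\ \nabla_{\beta_1}\nabla_{\beta_2}f_1,\ \nabla_{\beta_1}\nabla_{\beta_2}\nabla_{\beta_3}f_1),\qquad \mathcal M_{a\beta}=\nabla_af^\beta(x).$$
For the exact jet, (3) gives $\mathcal M_{a\beta}=\Lambda_\beta W_a$, where $\Lambda_\beta$ depends only on $z$ and the $W_{\beta_i}$. By Lemma 1(a), $\Lambda_\beta$ is injective with least singular value at least $Q^{-C}$.

For $a\ne1$, choose $\beta$ avoiding $1$ and $a$, and compute $O_a=\mathcal M_{a\beta}^+\mathcal M_{1\beta}$, truncating pseudoinverses at $\tau$. Set $O_1=I$. Then $W_aO_a=W_1$. By (3), the tensors $\nabla_1\cdots\nabla_if(x)[O_1\cdot,\dots,O_i\cdot]$ for $i\le6$ form the jet at zero of the linear-score model $h\mapsto\Phi(z+W_1h)$. Symmetrize them and apply the case $D=1$. This gives $K$, $z$ and $W_1$, and then $W_a=W_1\mathcal M_{1\beta}^+\mathcal M_{a\beta}$.

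Finally, take a coordinate $p$ and a triple $\beta$ avoiding its block. For $2\le j\le D$, the chain rule gives
$$\partial_p^jf^\beta(x)=\Lambda_\beta\,\partial_p^j\psi(x)+\text{a polynomial in }\big((\nabla^i\Phi(z))_{i\le j+3},\ (W_{\beta_i})_i,\ (\partial_p^i\psi(x))_{i<j}\big).$$
Solve successively by least squares. This determines the additive polynomial $\psi$. The reduction adds $O(D)$ stages, each losing a factor of at most $Q^C$. ∎

### A.3 Proof of Theorem 2

**Lemma 2.** There is $A$ with the following property. For every $K$, every $\theta\in\Theta_K(2B)$, every $m$ and every $\varepsilon\le1/3$, some $h\in\mathcal H$ satisfies $\|h\|_{\mathcal H}\le\varepsilon^{-A}$ and $|h-s_{\theta,m}|\le\varepsilon$ on the unit ball.

*Proof.* The norm $\|h\|_*=\sum_j2^j|T_j|$ is submultiplicative. It dominates both $\|h\|_{\mathcal H}$ and the supremum on the unit ball. Every score has $*$-norm at most some $b=b(B,D)$. If $E$ is an average of exponentials of scores, then $e^{-b}\le E\le e^b$ and $\|E\|_*\le e^b$. So $e^{-b}\sum_{i<n}(1-e^{-b}E)^i$ has $*$-norm at most $2^n$, and approximates $1/E$ from below with relative error at most $(1-e^{-2b})^n$.

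Write $s_{\theta,m}=(KM)^{-1}\sum_ke^{w_k+u_{km}}/(E_0E_k)$, where $E_0,\dots,E_K$ are such averages. Replacing the reciprocals gives error at most $2(1-e^{-2b})^n$ and norm at most $e^{2b}4^n$. Take $n=\lceil e^{2b}\log(2/\varepsilon)\rceil$. ∎

**Lemma 3.** Assume (A1), and let $\varepsilon\le1/3$ and $Q\ge2P/(\lambda\rho)$. Suppose that either $f=s_{\theta,m}$ with $\theta\in\Theta_K(2B)$, or $\|f\|_{\mathcal H}\le2\varepsilon^{-A}$. If $\|f-s_{0,m}\|\le2\varepsilon$, then
$$\|j_\cdot(f-s_{0,m})\|_{L^2(\nu)}\le Q^C\varepsilon\log^C(1/\varepsilon).$$
This holds for jets of any order $J$, with $C$ depending also on $J$.

*Proof.* We first prove a Markov inequality. Let $q_0,\dots,q_n$ be the orthonormal polynomials for $t^{P-1}dt$ on $[0,1]$, and let $\mathcal E=t\,d/dt$. Integration by parts gives
$$\langle\mathcal Eq_i,q_j\rangle+\langle q_i,\mathcal Eq_j\rangle=q_i(1)q_j(1)-P\,\mathbf 1\{i=j\}.$$
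The matrix of $\mathcal E$ is triangular with diagonal $0,\dots,n$. Hence $q_j(1)^2=2j+P$, and the $(i,j)$ entry is at most $|q_i(1)q_j(1)|$ in absolute value. The norm of $\mathcal E$ is therefore at most $(n+1)(n+P)$.

Use polar coordinates about an interior point $c$ of the convex body. They show that $(x-c)\cdot\nabla$ obeys the same bound on polynomials of degree at most $n$ in $L^2(\nu)$. Subtracting the operators for two centers that differ by $\rho e_p/2$ bounds the norm of $\partial_p$ by $4(n+1)(n+P)/\rho$.

If $h\in\mathcal H$ is truncated at degree $n\ge1$, the jet of the remainder is at most $Cn^J2^{-n}\|h\|_{\mathcal H}$ on the unit ball. Therefore
$$\|j_\cdot h\|_{L^2(\nu)}\le(Qn)^C\big(\|h\|_{L^2(\nu)}+2^{-n}\|h\|_{\mathcal H}\big).\tag{4}$$
By Lemma 2, there are $h_i$ uniformly within $2^{1-i}\varepsilon$ of $f-s_{0,m}$, with $\|h_i\|_{\mathcal H}\le3(2^i/\varepsilon)^A$. By (A1), $\|h_0\|_{L^2(\nu)}\le4\varepsilon/\sqrt\lambda$. Apply (4) to $h_0$ and to each $h_{i+1}-h_i$, with $n=\lceil C(i+\log(1/\varepsilon))\rceil$, and sum. The series converges to $f-s_{0,m}$ in the Sobolev norm of order $J$, with the stated bound. ∎

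**Part (a).** By Lemma 3 and Chebyshev's inequality, the jet bound holds on a set of $\nu$-measure at least $3/4$. Intersect this set with the one in (A2), and use $P_X\ge\lambda\nu$.

**Part (b).** Fix $x$ as in (a). Consider the map in Step 1 of Algorithm 1 if $D=1$, and each $\mathcal M_{a\beta}$ if $D\ge2$. For $\theta_0$, its singular value of index $K_0M-1$ is at least $Q^{-C}$. Since the jets are close, half of this bound holds for $\theta$.

For $\theta$, the map is the Jacobian of its scores, or a column block of that Jacobian, followed by a map of norm at most $Q^C$. The Jacobian has $KM-1$ rows. Hence $K=K_0$, and $\theta$ is $Q^{-C}$-regular at $x$.

Apply Theorem 1 twice to the input $j_xs_\theta$, with $Q$ replaced by a fixed power of $Q$. The input has error zero relative to $\theta$, and error at most $\varepsilon'$ relative to $\theta_0$. The two events have probability at least $2/3$ each, so they intersect. On the intersection the output is a relabeling of $\theta$, and its distance $d$ to $\theta_0$ is at most $Q^C\varepsilon'$. Enlarging the constant in $\varepsilon'$ completes the proof. ∎

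### A.4 Proof of Theorem 3

We choose $C_1$ last, large in terms of the other constants.

**Step 1: the ridge fit.** Let $\mathcal C=\mathbb E\,\mathsf k_X\otimes\mathsf k_X$ and $b_m=\mathbb E\,\mathbf 1\{Y=m\}\mathsf k_X$. Let $\hat{\mathcal C}$ and $\hat b$ be their versions on the corrupted sample. The summands are bounded vectors in Hilbert spaces. A second-moment bound and the bounded differences inequality show that, with probability at least $1-e^{-\xi}$, both errors are at most $C\delta$, including the effect of corruption.

Put $f_\mu=(\mathcal C+\mu)^{-1}b$. The identity $\hat f-f_\mu=(\hat{\mathcal C}+\mu)^{-1}[\hat b-b-(\hat{\mathcal C}-\mathcal C)f_\mu]$ gives
$$\|\hat f-f_\mu\|_{\mathcal H^M}\le C\delta/\mu^2.\tag{5}$$
The deterministic function $f_{\mu,m}$ minimizes $\|f-s_{0,m}\|^2+\mu\|f\|_{\mathcal H}^2$. Write $\mu=\varepsilon^{2A+2}$. Comparison with Lemma 2 gives
$$\|f_{\mu,m}-s_{0,m}\|\le2\varepsilon,\qquad\|f_{\mu,m}\|_{\mathcal H}\le2\varepsilon^{-A}.\tag{6}$$
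Here $\varepsilon=\tau^4$. As in Theorem 2(a), Lemma 3 gives a deterministic set of $P_X$-probability at least $\lambda/4$ on which $\theta_0$ is $\gamma$-regular and $|j_x(f_\mu-s_0)|\le\tau^3$. On this set, (5) gives $|j_x(\hat f-s_0)|\le2\tau^3$.

**Step 2: a good candidate.** Call an index good if its original covariate lies in this set and its Gaussian matrix lies in the event of Theorem 1. Indices are good independently, each with probability at least $\lambda/6$. By Chernoff's bound, at least $\lambda N/12>\eta N$ are good, except with probability $e^{-\lambda N/48}\le e^{-\xi}$. Some good index is then uncorrupted. It yields a candidate in $\Theta_{K_0}(2B)$ at distance at most $\tau^2$ from $\theta_0$.

**Step 3: selection.** Every candidate has $\kappa M\le P+1$. The corresponding sets $\Theta_\kappa(2B)$ have dimension and diameter at most $Q^C$. On them, the squared loss and the log loss, with their first three parameter derivatives, are bounded by $Q^C$. Apply Dudley's entropy bound and the bounded differences inequality. With probability at least $1-2e^{-\xi}$, the empirical means of both losses and their first two derivatives are uniformly within $Q^C\delta\le\tau^2$ of their expectations.

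The expected squared loss equals $\|s_\theta-s_0\|^2$ plus a constant. Comparison with the good candidate gives
$$\|s_{\tilde\theta}-s_0\|^2+\tau\hat K\le\tau K_0+3\tau^2.$$
Thus $\hat K\le K_0$ and $\|s_{\tilde\theta}-s_0\|^2\le Q\tau$. Theorem 2(b) gives $\hat K=K_0$ and $d(\tilde\theta,\theta_0)\le\tau^{1/3}$. Relabelings are linear maps of norm at most $Q^C$, so we may label $\theta_0$ so that $|\tilde\theta-\theta_0|\le Q^C\tau^{1/3}$.

**Step 4: curvature.** By (A2), the coefficient vectors of distinct true experts are $Q^{-C}$-separated. So $d(\theta_0+hv,\theta_0)=h$ for unit $v$ and $0<h\le Q^{-C}$. Theorem 2(b) and Taylor's formula give
$$Q^{-C}h^{3/2}\le\|s_{\theta_0+hv}-s_0\|\le h\|\nabla_\theta s_{\theta_0}v\|+Q^Ch^2.$$
Taking $h$ to be a sufficiently large negative power of $Q$ yields $v^\top\mathcal Iv\ge\|\nabla_\theta s_{\theta_0}v\|^2\ge Q^{-C}$.

By Step 3, $\nabla^2R_N\succeq Q^{-C}I$ on a ball $\mathcal B$ of radius $Q^{-C}$ about $\theta_0$, and $|\nabla R_N(\theta_0)|\le Q^C\delta$. Hence $R_N$ has a unique minimizer $\theta^*$ in $\mathcal B$. It is an interior point, and $|\theta^*-\theta_0|\le Q^C\delta$.

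By Step 3, a global maximizer of the likelihood over $\Theta_{K_0}(2B)$ has Kullback–Leibler divergence at most $Q^C\delta$ from the truth. By Pinsker's inequality and Theorem 2(b), a relabeling of it lies in $\mathcal B$. That relabeling equals $\theta^*$.

**Step 5: MM steps.** Inequality (1) is tight at $v=0$, so $H_N\succeq\nabla^2R_N$. Thus $Q^{-C}I\preceq H_N\preceq Q^CI$ on $\mathcal B$. An MM step from $\theta\in\mathcal B$ has length at most $Q^C|\theta-\theta^*|$. It lowers $R_N$ by at least
$$\tfrac12\nabla R_N^\top H_N^{-1}\nabla R_N\ge Q^{-C}\big(R_N(\theta)-R_N(\theta^*)\big).$$
While the iterates remain in $\mathcal B$, monotonicity and strong convexity keep them within $Q^C\tau^{1/3}$ of $\theta^*$. The next step is then too short to leave $\mathcal B$. By induction all iterates remain in $\mathcal B$, and after $t$ steps the distance to $\theta^*$ is at most $\exp(-tQ^{-C})$. Hence $|\hat\theta-\theta^*|\le1/N$, which proves the finite-sample claims.

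**Step 6: efficiency.** For $\tau=N^{-1/(4C_1)}$, take $\xi=\sqrt N$ to obtain the selection bound. With probability tending to one, $\theta^*$ is a consistent root of the score equation. Taylor's formula gives $\sqrt N(\theta^*-\theta_0)=-\mathcal I^{-1}\sqrt N\,\nabla R_N(\theta_0)+o_{\mathbb P}(1)$. The central limit theorem and Step 5 finish the proof. ∎

### A.5 Proof of Theorem 4

Let $r=K_0M-1$. Write $\psi(t)$ for the true scores on the segment, and set $y(t)=\Phi_1(\psi(t))$. Define
$$\mathcal D=\partial_t+\sum_i\psi_i'(t)\partial_{z_i},\qquad Y_j=\mathcal D^j\Phi_1 .$$
Then $y^{(j)}(t)=Y_j(t,\psi(t))$. In the probability coordinates of Lemma 1, $Y_j$ is a polynomial in $(t,p)$ of degree at most $2+jD$. Let $\Gamma_L$ be the Gram matrix formed from $y$ in place of $\hat y$.

**Step 1: $\Gamma_r$ is singular.** Monomials of degree at most $n_r$ in $(t,Y_0,\dots,Y_r)$ are polynomials of degree at most $n_r(2+rD)$ in the $r+1$ variables $(t,p)$. By (2), they are linearly dependent. The same argument shows that $\Gamma_{KM-1}$ is singular whenever $s_0$ has a representation with $K$ experts.

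**Step 2: $\Gamma_L$ is nonsingular for $L<r$.** We claim that a polynomial in $(t,p)$ vanishing along $z=\psi(t)$ is identically zero. Clearing denominators gives $\sum_\alpha c_\alpha(t)e^{\alpha\cdot\psi(t)}=0$, with polynomials $c_\alpha$ and distinct $\alpha\in\mathbb N^r$. By analyticity, this holds for all real $t$. Rational independence implies that any two exponents differ by a nonconstant polynomial. Comparing growth as $t\to\infty$ forces every $c_\alpha$ to vanish, which proves the claim.

By the claim and Lemma 1(a), the $r$ analytic functions $(\partial_{z_i}\Phi_1)(\psi(t))$ are linearly independent. Their Wronskian is therefore nonzero at some $t$. Since $\mathcal D$ commutes with each $\partial_{z_i}$, this Wronskian equals $\det(\partial_{z_i}Y_j)_{1\le i\le r,\ 0\le j<r}$ at $(t,\psi(t))$.

Hence the image of $(t,z)\mapsto(t,Y_0,\dots,Y_{r-1})$ has nonempty interior, and no nonzero polynomial vanishes on it. By the claim again, $t,y,\dots,y^{(r-1)}$ satisfy no polynomial relation on the segment. So $\Gamma_L\succ0$ for $L<r$. Together with Step 1, this shows that $K_0$ is minimal.

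**Step 3: estimation.** Use (5) with $\xi=\sqrt N$, $\eta=0$ and $\mu=N^{-1/16}$. By the Borel–Cantelli lemma, almost surely $\|\hat f-f_\mu\|_{\mathcal H^M}=O(N^{-1/8})$. By (6) and Lemma 3, $f_\mu$ tends to $s_0$ at a polynomial rate in every Sobolev norm on the convex body. These bounds do not use (A2).

By Sobolev embedding, the first $r$ derivatives of $\hat y$ converge uniformly on the segment at a polynomial rate. Thus $|\hat\Gamma_L-\Gamma_L|=o(1/\log N)$ for $L\le r$, almost surely. Steps 1 and 2 now give $\hat r=r$ for all large $N$. ∎
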